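# With Sunspots and Twins, Gradient Dynamics Can Reach Every Coarse Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

We characterise the outcomes of projected gradient learning up to two changes in the description of a game: adding a payoff-irrelevant public signal, and listing some strategies more than once. Take a bimatrix game that has a strict coarse correlated equilibrium and is not a weighted potential game. For every coarse correlated equilibrium $\sigma$ and every $\varepsilon>0$, we construct such a description in which the joint distribution of actions is within $\varepsilon$ of $\sigma$ in every sufficiently late period. This holds from the uniform initial condition and from all but an $\varepsilon$ fraction of initial conditions. No payoff is altered and no strategy is removed. The result extends to generic games with more players that have a strict coarse correlated equilibrium.

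Since projected gradient has no regret, no other outcome can be reached. In these games, therefore, coarse correlated equilibrium is exactly the prediction about gradient learning that does not depend on how the game is written down.

## 1 Introduction

When every player of a game has vanishing regret, average play approaches the set of coarse correlated equilibria (CCE) [Hannan, 1957; Moulin and Vial, 1978]. This set is often large. It may contain distributions supported on strictly dominated actions [Viossat and Zapechelnyuk, 2013], and in first-price auctions it contains collusive outcomes [Feldman et al., 2016]. Each CCE is the limit of some no-regret procedure [Monnot and Piliouras, 2017], but those procedures have the target programmed into them.

There are good reasons to expect more of the algorithms used in practice. First, regularised learning and many related rules eliminate dominated strategies [Mertikopoulos and Sandholm, 2016; Nisan and Zerah, 2026]. Second, projected gradient has no regret against many non-constant deviations, which has led to refinements of CCE tailored to it [Ahunbay and Bichler, 2025; Cai et al., 2025; Soleymani et al., 2026]. Third, these stronger guarantees force competitive outcomes in first-price auctions [Ahunbay et al., 2026].

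On the other hand, the refinements can give positive weight to dominated strategies [Piliouras et al., 2026], and so can the dynamics. [Sandholm et al., 2008] found this for a single population. The starting point of the present paper is [Anonymous, 2026], which constructs a $3\times2$ game where two projected gradient learners return forever to a strictly dominated action.

This leaves open how much of the CCE set gradient learning can produce. The answer depends on the description of the game, because duplicating a strategy changes the dynamics, as [Ahunbay and Bichler, 2025] observe. In the spirit of the invariance requirement of [Kohlberg and Mertens, 1986], we ask what can be predicted across descriptions. We allow duplicate strategies, or twins, and a payoff-irrelevant public signal, or sunspot [Aumann, 1974; Cass and Shell, 1983]. These changes add only mixtures of Nash equilibria to the Nash outcomes, and they add no correlated equilibria or rationalisable actions.

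Our main result is a folk theorem. Under a generic condition on payoffs, and provided some CCE is strict, *every* CCE is approximately the long-run outcome of projected gradient in some such description. The algorithm is the standard one, and the conclusion concerns each late period rather than a time average. Play can even start at any other CCE, such as a strict Nash equilibrium. Among two-player games with a strict CCE, the only exceptions are weighted potential games, where nothing beyond mixtures of Nash equilibria is attainable.

The use of twins to sustain dominated strategies comes from the evolutionary literature [Sandholm et al., 2008; Hofbauer and Sandholm, 2011]. From [Anonymous, 2026] we take the idea that contact with the boundary of the simplex erases accumulated errors, and our construction contains a cyclic game in the style of [Shapley, 1964]. The new step is to let the players cycle through independent samples of the target equilibrium, so quickly that no profitable deviation has time to gain weight.

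## 2 Set Up

A game $G$ has $N\ge2$ players, numbered modulo $N$, finite action sets $\Sigma_i$, and payoffs $u_i:\Sigma\to[0,1]$, where $\Sigma=\prod_i\Sigma_i$. The restriction to $[0,1]$ is a normalisation, since a common positive affine change of payoffs only rescales step sizes. Payoffs extend linearly to $\Delta(\Sigma)$, and $d$ denotes total variation distance.

**Definition 2.1.** A distribution $\sigma\in\Delta(\Sigma)$ is a *CCE* if $u_i(\sigma)\ge u_i(a,\sigma_{-i})$ for all $i$ and all $a\in\Sigma_i$. It is *strict* if all these inequalities are strict.

**Definition 2.2.** An *extension* of $G$ consists of a finite probability space $\Omega$ with full support and, for each player $i$, a finite list $F_i$ of *plans* $\Omega\to\Sigma_i$ in which every plan appears at least once. The pure strategies of player $i$ are the entries of $F_i$, and her payoff is
$$U_i(f_1,\dots,f_N)=\mathbb E\,u_i\big(f_1(\omega),\dots,f_N(\omega)\big).$$
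The *outcome* $\operatorname{out}(x)\in\Delta(\Sigma)$ of a mixed profile $x$ is the distribution of the resulting action profile.

A player can always change her action at one signal alone. Consequently, the outcome of a Nash equilibrium of an extension is a mixture of Nash outcomes of $G$. For the same reason, a plan that ever uses a strictly dominated action is strictly dominated.

An *$i$-rectangle* $R$ consists of actions $a^+,a^-$ of player $i$, actions $b^+,b^-$ of player $i-1$, and fixed actions $c$ of the remaining players. For $u:\Sigma\to\mathbb R$ put
$$D_Ru=\tfrac14\big(u(a^+,b^+,c)-u(a^+,b^-,c)-u(a^-,b^+,c)+u(a^-,b^-,c)\big).$$

**Definition 2.3.** The game $G$ is *rich* if, for every $i$, the vector $(D_Ru_i)_R$ indexed by $i$-rectangles is not a scalar multiple of $(D_Ru_{i-1})_R$.

If all players have at least two actions and the game is not $2\times2$, the linear map $u\mapsto(D_Ru)_R$ has rank at least two. Almost every game of such a size is therefore rich.

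### 2.1 Projected gradient algorithm

Given an extension, an initial profile $x^1$ and step sizes $\gamma_t>0$, each player updates by
$$x_i^{t+1}=\Pi_{\Delta(F_i)}\big(x_i^t+\gamma_tg_i^t\big),\qquad g_i^t(f)=U_i(f,x_{-i}^t),$$
where $\Pi$ is Euclidean projection. The updates use expected payoffs, so they do not depend on realised signals. We call the sequence *$\nu$-perturbed* if the $g_i^t(f)$ are instead arbitrary numbers within $\nu$ of $U_i(f,x^t_{-i})$.

### 2.2 Regret and attainable outcomes

**Definition 2.4.** A distribution $\sigma\in\Delta(\Sigma)$ is *attainable* if for every $\varepsilon>0$ there are an extension and a constant $c>0$ such that projected gradient, with $\gamma_t=c/\sqrt t$ and uniform initial strategies, satisfies $d(\operatorname{out}(x^t),\sigma)\le\varepsilon$ for all large $t$.

**Lemma 2.5.** *Every attainable distribution is a CCE.*

*Proof.* With these step sizes, each player's regret against every fixed entry is $O(\sqrt T)$ [Zinkevich, 2003]. The constant plans are listed, so every limit point of the time-averaged outcome is a CCE of $G$. Thus $\sigma$ is within $\varepsilon$ of the closed set of CCE for every $\varepsilon$. □

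## 3 Results

Our main theorem is a converse to Lemma 2.5.

**Theorem 3.1.** *Let $G$ be a rich game that has a strict CCE. Let $\sigma_0$ and $\sigma$ be any two CCE of $G$, and let $\varepsilon\in(0,1)$. There exist an extension of $G$, constants $\bar\gamma,\nu>0$, and a set $\mathcal U$ of mixed profiles with the following properties.*

1. *The set $\mathcal U$ contains the uniform profile and has normalised Lebesgue measure at least $1-\varepsilon$.*
2. *Every $\nu$-perturbed projected gradient sequence with $x^1\in\mathcal U$, $\sup_t\gamma_t\le\bar\gamma$ and $\sum_t\gamma_t=\infty$ satisfies*
$$d(\operatorname{out}(x^1),\sigma_0)\le\varepsilon,\qquad d(\operatorname{out}(x^t),\sigma)\le\varepsilon\quad\text{for all large }t.$$

*In particular, the attainable distributions of $G$ are exactly its CCE.*

Allowing perturbations means that the twins need not be exact: the conclusion holds for an open set of games around the extension. It also covers optimistic gradient, whose feedback $2U_i(\cdot,x_{-i}^t)-U_i(\cdot,x_{-i}^{t-1})$ is $\nu$-perturbed when steps are small.

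For two players we can identify the exceptions. Recall that $G$ is a *weighted potential game* if there are a function $\Phi$ and weights $w_i>0$ such that $u_i-w_i\Phi$ does not depend on the action of player $i$.

**Theorem 3.2.** *Let $G$ be a bimatrix game with a strict CCE. If $G$ is not a weighted potential game, then it is rich, and every CCE is attainable. If $G$ is a weighted potential game, every attainable distribution is a mixture of Nash outcomes.*

Generically, the assumption of a strict CCE only excludes games in which there is nothing to select.

**Corollary 3.3.** *Let $m,n\ge2$ with $(m,n)\ne(2,2)$. In almost every $m\times n$ game, either the CCE is unique or every CCE is attainable.*

We first explain the two mechanisms behind Theorem 3.1 and then give examples. The proofs are in the appendices.

### 3.1 Independent samples of an equilibrium

Let $\sigma$ be a strict CCE, and let the signal consist of $J$ independent draws $A^1,\dots,A^J$ from $\sigma$. If everyone plays her part of $A^j$, the outcome is $\sigma$. A player who switches to a different draw acts independently of her opponents, which is unprofitable by the definition of a CCE.

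Profitable plans usually do exist, since a player can read $A^j$ and best respond to it. But a plan chooses one action per signal, and for large $J$ the draws have empirical distribution close to $\sigma$. Hence no plan is profitable on average over $j$. If the players keep moving together from draw to draw, every deviation loses money over a full lap.

### 3.2 Outrunning the deviations

Projected gradient treats entries separately, so a plan listed $W$ times can gain weight $W$ times faster. We list many times the plans that follow the draws. A lap then takes total step size of order $1/W$. Any other plan collects weight of order $1/W$ while it is profitable, and loses that weight later in the lap. Eager projection matters here: a plan at zero keeps no record of its losses, and so it returns when its turn comes again.

The players also need a reason to move on. We reserve a small fraction of the signals for this purpose. On those signals, richness lets us use the payoffs of $G$ itself to reward each player for staying one step ahead of the preceding player. This reward is weak, so we divide the passage between two draws into many small steps, each affecting few of the other signals.

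### 3.3 Two examples

**Dominated strategies.** Consider a game of the kind used by [Viossat and Zapechelnyuk, 2013]. Each of two players chooses from $\{a,b,a',b'\}$, earns $1$ if the letters match, and pays $1/4$ for using a primed action. The primed actions are strictly dominated. The uniform distribution on $(a',a')$ and $(b',b')$ is a strict CCE, since it pays $3/4$ and deviations pay at most $1/2$.

This is a potential game, so that distribution is not attainable. In almost every nearby game it is attainable, and both players then use strictly dominated strategies with probability at least $1-\varepsilon$ in all late periods. As Theorem 3.1 allows perturbations, survival occurs on an open set of games, as conjectured in [Anonymous, 2026].

**Price competition.** Two firms with zero cost choose prices in $\{1/k,2/k,\dots,1\}$. One unit is sold at the lower price, and ties are split. This is a first-price auction with equal values. In its usual description, gradient learning gives competitive prices on average [Ahunbay et al., 2026].

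**Corollary 3.4.** *For every $\varepsilon>0$ and all large $k$, this game has an extension in which projected gradient from the uniform profile, with steps $c/\sqrt t$ and $c$ small, gives an expected sale price below $\varepsilon$ in the first period and above $2/e-\varepsilon$ in all late periods.*

*Proof.* We use an equal-revenue distribution, as in [Feldman et al., 2016]. Fix $\theta\in(0,1/e)$, and let $V\in[\theta,1]$ satisfy $\Pr(V\ge p)=\theta/p$ for $p\in[\theta,1]$. Let both firms charge $V$ rounded down to the grid. A fixed price earns at most $\theta$. Each firm earns at least $\frac12(\theta+\theta\ln\frac1\theta-\frac1k)$, which exceeds $\theta$ for large $k$. This is a strict CCE $\sigma$ with expected price above $2\theta$.

Take prices $p<q<p'<q'$, with $p,p'$ for firm 1 and $q,q'$ for firm 2. On this rectangle $(D_Ru_1,D_Ru_2)=\pm\frac14(p',-q)$. The signs differ, so there is no weighted potential, and the game is rich by Theorem 3.2. Apply Theorem 3.1 with $\theta$ close to $1/e$ and $\sigma_0$ the equilibrium $(1/k,1/k)$. □

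### 3.4 Scope of the result

Both parts of an extension are needed. Without a signal, every outcome is a product distribution. Without twins, suppose that $a$ is strictly dominated by $a^*$. Fix a signal $\omega$, and pair each plan $f$ having $f(\omega)=a$ with the plan $f^*$ that uses $a^*$ there instead. In each step, either $f$ ends at zero or $x(f^*)-x(f)$ rises by at least a constant times $\gamma_t$. Eventually $x(f)\le x(f^*)$, so $a$ is played no more often than $a^*$. This rules out the first example above.

Our extensions depend on the target and are very large, and we have not tried to minimise their size. The theorem therefore does not conflict with guarantees proved for a particular description. It shows that, in the games it covers, a bound on long-run welfare, revenue or the use of an action holds in all descriptions only if it holds for all CCE.

## References

Ahunbay, M. Ş. and Bichler, M. (2025). Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. arXiv:2502.20466.

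Ahunbay, M. Ş., Zheng, W., and Lin, T. (2026). Gradient dynamics in first-price auctions: Iterative strategy elimination via cubic potentials. arXiv:2606.05108.

Anonymous (2026). No-regret dynamics do not eliminate dominated strategies. Submission 2233 to EC'26.

Aumann, R. J. (1974). Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics*, 1(1):67–96.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. (2025). Proximal regret and proximal correlated equilibria. Preprint.

Cass, D. and Shell, K. (1983). Do sunspots matter? *Journal of Political Economy*, 91(2):193–227.

Feldman, M., Lucier, B., and Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. In *Web and Internet Economics (WINE)*.

Hannan, J. (1957). Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume 3, pages 97–139.

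Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2:235–250.

Hofbauer, J. and Sandholm, W. H. (2011). Survival of dominated strategies under evolutionary dynamics. *Theoretical Economics*, 6(3):341–377.

Kohlberg, E. and Mertens, J.-F. (1986). On the strategic stability of equilibria. *Econometrica*, 54(5):1003–1037.

Mertikopoulos, P. and Sandholm, W. H. (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41(4):1297–1324.

Monnot, B. and Piliouras, G. (2017). Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32:e21.

Moulin, H. and Vial, J.-P. (1978). Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7:201–221.

Nisan, N. and Zerah, E. (2026). Domination-avoiding learning agents cannot collude. arXiv:2606.01275.

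Piliouras, G., Gemp, I., Liu, S., and Marris, L. (2026). Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

Sandholm, W. H., Dokumacı, E., and Lahkar, R. (2008). The projection dynamic and the replicator dynamic. *Games and Economic Behavior*, 64(2):666–683.

Shapley, L. S. (1964). Some topics in two-person games. In *Advances in Game Theory*, pages 1–28.

Soleymani, A., Farina, G., and Jaillet, P. (2026). Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

Viossat, Y. and Zapechelnyuk, A. (2013). No-regret dynamics and fictitious play. *Journal of Economic Theory*, 148(2):825–842.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of ICML*, pages 928–936.

## A The Projection Step

We omit the player index when it is clear. Projection onto a simplex subtracts a common threshold and truncates at zero. So, for each player and time, there is a number $\lambda^t$ with
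$$x^{t+1}(f)=\big[x^t(f)+\gamma_t(g^t(f)-\lambda^t)\big]_+\quad\text{for all entries }f. \tag{1}$$

**Lemma A.1.** *If a set $Q$ of entries contains the support of $x^t$, then $\lambda^t$ is at least the average of $g^t$ over $Q$.*

*Proof.* By (1), $1\ge\sum_{f\in Q}x^{t+1}(f)\ge1+\gamma_t\sum_{f\in Q}(g^t(f)-\lambda^t)$. □

In particular, when $\nu\le1/2$,
$$g^t(f)-\lambda^t\le2\quad\text{for all }f. \tag{2}$$

## B Construction of the Extension

Mixing any CCE with a strict one gives a strict CCE. After moving $\sigma$ by at most $\varepsilon/2$, we may therefore assume
$$\mu:=\min_i\min_{a\in\Sigma_i}\big(u_i(\sigma)-u_i(a,\sigma_{-i})\big)>0,$$
and it suffices to approximate this $\sigma$ within $\varepsilon/2$.

By richness, for each $i$ there are real numbers $w_{i,R}$, indexed by $i$-rectangles, such that
$$\sum_Rw_{i,R}D_Ru_i=1,\qquad\sum_Rw_{i,R}D_Ru_{i-1}=0. \tag{3}$$
Put $\bar w=\sum_{i,R}|w_{i,R}|\ge1$, and define
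$$\kappa=\frac1{13\bar w},\qquad\delta=\frac{\min\{\varepsilon,\mu\}}8,\qquad\alpha=\delta\kappa.$$

Throughout, $O(\eta)$ denotes a quantity of absolute value at most $C\eta$, where $C$ depends only on $N$. Fix $\eta>0$ so small that each of the finitely many such bounds below is less than $\min\{\delta,10^{-3}\}$. Then choose integers $J$ and $L$, with $L$ a multiple of $N$, such that
$$\max_i|\Sigma_i|\sqrt{18/J}\le\mu/4,\qquad L\ge\max\{5N,1/(\alpha\eta)\},$$
and put $K=JL$.

**The track.** The players will travel along a path of length $2L$ that leads into a loop of length $K$. The *nodes* are $1,\dots,2L+K$. Each *position* $n\ge1$ determines a node $[n]$, by $[n]=n$ for $n\le2L+K$ and $[n]=[n-K]$ otherwise. Position $n$ and node $[n]$ belong to player $n$ modulo $N$.

Define a matrix on pairs of nodes by
$$M([n],[n-1+kN])=4-k\qquad(k=0,1,2)$$
whenever both positions are at least $1$, and let all other entries be zero. This is consistent, because the difference of the two nodes modulo $K$ determines $k$. Only node $2L+1$ has two predecessors on the track, so every row sum is at most $13$.

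**Lemma B.1.** *There is a finite probability space, and a plan on it for each node, such that if each player $j$ uses a node $m_j$ of her own, the expected payoff of player $i$ is*
$$\kappa M(m_i,m_{i-1})+\psi_i(m_{-i})$$
*for some function $\psi_i$.*

*Proof.* Draw $(i,R)$ with probability $|w_{i,R}|/\bar w$, and let $\varsigma$ be the sign of $w_{i,R}$. Draw independent uniform signs $\xi(m')$ for the nodes $m'$ of player $i-1$, and one more sign $\xi(\varnothing)$. Independently, give each node $m$ of player $i$ a partner $\pi(m)$, equal to $m'$ with probability $M(m,m')/13$ and to $\varnothing$ with the remaining probability.

In the rectangle $R$, node $m'$ of player $i-1$ plays $b^{\xi(m')}$, and node $m$ of player $i$ plays $a^{\varsigma\xi(\pi(m))}$. All other nodes play according to $c$.

The two signs used in the rectangle are uniform, and their product has mean $\varsigma M(m_i,m_{i-1})/13$. Given $(i,R)$, the expected payoff of player $j$ is therefore the average of $u_j$ over $R$ plus
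$$\varsigma\,D_Ru_j\,M(m_i,m_{i-1})/13.$$
Multiply by $|w_{i,R}|/\bar w$ and sum over $R$. By (3), the result is $\kappa M(m_i,m_{i-1})$ for $j=i$ and zero for $j=i-1$. For any other $j$ it does not involve $m_j$. Summing over $i$ proves the lemma. □

**The signal.** With probability $\delta$, the signal is drawn as in Lemma B.1, and the nodes play as described there. With probability $1-\delta$, it is a *main signal* $(r,A^0,A^1,\dots,A^J)$ with independent coordinates. Here $r$ is uniform on $\{0,\dots,L-1\}$, $A^0$ has law $\sigma_0$, and $A^1,\dots,A^J$ have law $\sigma$.

Let $B_r(n)=0$ if $n+r\le2L$. Otherwise let $B_r(n)\in\{1,\dots,J\}$ be congruent to $\lceil(n+r)/L\rceil$ modulo $J$. Then $B_r(n)=B_r([n])$. On a main signal, node $m$ of player $i$ plays $A_i^{B_r(m)}$. After deleting signals of probability zero, this defines $\Omega$ and one plan for each node.

**The lists.** Let $S=\max_i|\Sigma_i|^{|\Omega|}$, and put
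$$W=\Big\lceil\frac{17SK}{\alpha^2\eta}\Big\rceil,\qquad\rho=\frac{\alpha^2\eta}{20K},\qquad\nu=\frac{\alpha\eta}{12(N+3)},\qquad\bar\gamma=\frac{\rho}{\alpha W}.$$
The list $F_i$ contains one *original entry* for each plan. It also contains additional *copies* of the plan of each node of player $i$. Nodes $1,\dots,N$ are *heavy* and have $W'\ge W/\rho$ copies each. All other nodes are *light* and have $W$ copies each.

Let $\mathcal U$ be the set of profiles in which every entry has probability at most $\rho/W$. It contains the uniform profile. A Lebesgue-uniform point of $\Delta(F_i)$ has some coordinate above $\rho/W$ with probability at most
$$|F_i|(1-\rho/W)^{|F_i|-1}.$$
Choose $W'$ so large that this is at most $\varepsilon/N$ for every $i$. Part 1 of Theorem 3.1 follows.

## C Payoffs Along the Track

Fix a sequence as in part 2 of Theorem 3.1. Let $z^t(m)$ be the total probability of the copies of node $m$, which we call its *mass*. The *bonus* of $m$ is
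$$\beta^t(m)=\sum_{m'}M(m,m')z^t(m').$$
We write $z[n]$ for $z([n])$, and similarly for other functions of nodes.

**Lemma C.1.** *Let $n\ge2$ belong to player $i$. Suppose that player $i-1$ has mass $1-s$ on $[n-1]$ and $s$ on $[n-1+N]$. Then*
$$\beta[n+N]=4s,\qquad\beta[n]=4-s,\qquad\beta[n-N]=3-s\ \ (\text{if }n>N).$$
*Every other node of player $i$ has bonus at most $\max\{3s,3-s\}$. If $n+N\le2L$, this bound improves to $2-2s$.*

*Proof.* The three values follow from the definition of $M$. Any other node with positive bonus is congruent to $n+N$, $n$, $n-N$ or $n-2N$ modulo $K$. Each node has a single successor on the track, so each column of $M$ contains only one entry $4$. In the four cases the bonus is therefore at most $0$, $3s$, $3-s$ and $2-2s$, respectively.

If $n+N\le2L$, the nodes $[n-1]$ and $[n-1+N]$ each correspond to just one position. The only other node that can have a positive bonus is then $[n-2N]$. □

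For $n\ge N+1$, define the *window*
$$I_n=\{[n-N],[n-N+1],\dots,[n+1]\}.$$
Let $\mathbb E'$ denote expectation conditional on a main signal.

**Lemma C.2.** *Suppose that at time $t$ every player has mass at least $1-\alpha\eta$ on $I_n$.*

*(a) For each player there is a number $v$ such that every copy $f$ of any of her nodes $m$ satisfies*
$$g^t(f)\le v+\alpha\big(\beta^t(m)+O(\eta)\big),$$
*with equality if $m\in I_n$.*

*(b) If $n=N+1$, then $d(\operatorname{out}(x^t),\sigma_0)\le\delta+O(\eta)$.*

*(c) If $n>2L+N$, then $d(\operatorname{out}(x^t),\sigma)\le\delta+O(\eta)$. Moreover, copies of nodes of player $i$ in $I_n$ have $g_i^t\ge u_i(\sigma)-\delta-O(\eta)$, and every $f\in F_i$ satisfies*
$$g_i^t(f)\le\mathbb E'\,u_i\big(f(\omega),A_{-i}^{B_r(n)}\big)+\delta+O(\eta).$$

*Proof.* Conditioning all players on using copies of nodes in $I_n$ changes payoffs, bonuses and the outcome by $\alpha O(\eta)$. The perturbation is at most $\nu\le\alpha\eta$. We may therefore ignore both.

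We can have $B_r(k)\ne B_r(k+1)$ only if $L$ divides $k+r$. Hence $B_r$ is constant on $I_n$, except for a set of offsets $r$ of probability at most $(N+1)/L=\alpha O(\eta)$. Fix a non-exceptional $r$, put $j=B_r(n)$, and let $\sigma^{(r)}\in\{\sigma_0,\sigma\}$ be the law of $A^j$. On main signals with this offset, all nodes in $I_n$ follow $A^j$.

Against such opponents, a node $m$ of player $i$ with $B_r(m)=j$ earns $u_i(\sigma^{(r)})$ in expectation. Any other node plays independently of $A^j$, and earns at most $u_i(\sigma^{(r)})$ because $\sigma^{(r)}$ is a CCE. By Lemma B.1, the remaining signals contribute $\alpha\beta^t(m)$ plus a term independent of $m$. This proves (a).

If $n=N+1$, then $B_r(n)=0$ for all $r$. If $n>2L+N$, then $B_r(n)\ge1$ for all $r$. In either case, all nodes in $I_n$ follow $A^{B_r(n)}$ outside an event of probability $\delta+O(\eta)$. This gives (b) and (c). □

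## D Dynamics Over Each Stage

We measure time on the *clock*
$$h_t=\alpha W\gamma_t\le\rho,\qquad\tau_t=\sum_{s<t}h_s.$$
The *height* of an entry $f$ is $Wx^t(f)$. For a node $m$, let $\zeta^t(m)$ be the largest height of its copies. Its *spread* is the largest such height minus the smallest.

**Definition D.1.** A time is *regular* if every node has spread at most $\eta$, and every player puts total probability at most $\alpha\eta$ on original entries.

At a regular time,
$$\zeta^t(m)=z^t(m)+O(\eta)\ \text{ for light }m,\qquad\zeta^t(m)\le W/W'+\eta=O(\eta)\ \text{ for heavy }m. \tag{4}$$

We say that a profile is *ready for stage $n$* if only the nodes $[n-N],\dots,[n]$ can have positive mass, and $z[n]\le1/2$.

**Lemma D.2.** *Let $t_{N+1}$ be the first time with $\tau_t\ge\rho$. Every $t\le t_{N+1}$ is regular, and at these times each player has mass at least $1-\alpha\eta$ on her heavy node. At $t_{N+1}$ the profile is ready for stage $N+1$.*

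*Proof.* We have $\tau_{t_{N+1}}\le2\rho$. By (1) and (2), all heights up to this time are at most $\rho+4\rho/\alpha\le5\rho/\alpha\le\eta$. Each player has at most $3KW+S\le4KW$ entries other than copies of her heavy node. Their total probability is at most $20K\rho/\alpha=\alpha\eta$. This proves the first two claims and gives $z(N+1)\le1/2$.

At these times, each heavy node has bonus at least $3-O(\eta)$, and each node $m>N+1$ has bonus $O(\eta)$. Copies of the heavy node make up all but a fraction $4KW/W'\le\alpha\eta$ of a list. Lemma A.1 with $Q=F_i$, together with Lemma C.2(a), gives $g^t(f)-\lambda^t\le-\alpha$ for every copy $f$ of a node $m>N+1$. Its height starts at most at $\rho$, and in each step it falls by at least $h_t$ or ends at zero. It is therefore zero at $t_{N+1}$. □

Suppose that the profile at time $t_n$ is ready for stage $n$. Let $t_{n+1}$ be the first later time with $z[n-N]=0$, or $\infty$ if there is none. *Stage $n$* consists of the times $t_n\le t<t_{n+1}$.

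**Proposition D.3.** *Suppose that the profile at $t_n$ is ready for stage $n$, and that all times in $[t_n,T]$ are regular. For $t_n\le t\le\min\{T,t_{n+1}\}$, only nodes in $I_n$ have positive mass, and*
$$z^t[n+1]\le\tfrac12,\qquad\tau_t-\tau_{t_n}\le2.1.$$
*If $t_{n+1}\le T$, the profile at $t_{n+1}$ is ready for stage $n+1$, and $\tau_{t_{n+1}}-\tau_{t_n}\ge1/3$.*

*Proof.* Call the owner of $[n]$ the *mover* and the owner of $[n+1]$ the *follower*. Any other player is *waiting*, and has a single node $[k]$ in $I_n$, with $n+2-N\le k\le n-1$. For $k\in\{n,n+1\}$ define
$$P_k=\begin{cases}\zeta[k]-\zeta[k-N]&\text{if }k\le2N,\\[2pt]\tfrac12\big(1+\zeta[k]-\zeta[k-N]\big)&\text{if }k>2N.\end{cases}$$
Node $[k]$ is light, and $[k-N]$ is heavy exactly when $k\le2N$. By (4), at any regular time at which only nodes in $I_n$ have mass,
$$P_k=z[k]+O(\eta). \tag{5}$$

We prove the first assertion by induction on $t$, together with the claim that $z^t[n+1]=0$ whenever $P_n^t<0.7$. Both hold at $t_n$. Assume that they hold up to some $t<\min\{T,t_{n+1}\}$.

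*Step 1: no unwanted node enters.* Call the nodes of $I_n$ *active*, except that $[n+1]$ is inactive if $P_n^t<0.7$. Nodes outside $I_n$ are inactive. All inactive nodes have zero mass at time $t$.

For a given player, let $\bar\beta$ be the average bonus of her active nodes, weighted by their numbers of copies. We claim that each of her inactive nodes has bonus at most $\bar\beta-\frac12+O(\eta)$. We check this with Lemma C.1, omitting the $O(\eta)$ errors. For the mover and the waiting players, that lemma applies with $s\in\{0,z^t[n+1]\}$, so $s\le1/2$. For the follower, it applies at position $n+1-N$ with $s=p:=z^t[n]$. If an active node of the player is heavy, then $n\le2N$ and the improved bound is available.

| Player and case | Lower bound on $\bar\beta$ | Upper bound on inactive bonuses |
|---|---|---|
| Waiting | $4-s$ | $3-s$ |
| Mover, both nodes light | $\frac72-s$ | $3-s$ |
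| Mover, one node heavy | $3-s$ | $\max\{4s,2-2s\}$ |
| Follower, $P^t_n<0.7$ | $4-p$ | $\max\{4p,3-p\}$ |
| Follower, $P^t_n\ge0.7$, both nodes light | $2+\frac32p$ | $\max\{3p,3-p\}$ |
| Follower, $P^t_n\ge0.7$, one node heavy | $\min\{4-p,4p\}$ | $3-p$ |

Since $s\le\frac12$ and $p=P_n^t+O(\eta)$, the gap in every row is at least $\frac12-O(\eta)$.

Now apply Lemma A.1, with $Q$ consisting of the original entries and all copies of active nodes. Original entries form a fraction at most $S/W\le\alpha\eta$ of $Q$. By Lemma C.2(a),
$$\lambda^t\ge v+\alpha(\bar\beta-O(\eta)),$$
which exceeds $g^t(f)$ for every copy $f$ of an inactive node. These copies stay at zero. Thus only nodes in $I_n$ have mass at $t+1$, and (5) holds at that time.

*Step 2: the mover advances.* Let $m,m'\in I_n$ belong to the same player. By (1) and Lemma C.2(a), with $\ell=(\lambda^t-v)/\alpha$,
$$\zeta^{t+1}(m)=\big[\zeta^t(m)+h_t(\beta^t(m)-\ell+O(\eta))\big]_+,$$
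and likewise for $m'$. So, if $\zeta^{t+1}(m')>0$, the difference $\zeta(m)-\zeta(m')$ changes by at least $h_t(\beta^t(m)-\beta^t(m')-O(\eta))$.

By Lemma C.1, the bonus of the later node minus that of the earlier node is $1+O(\eta)$ for the mover, and $5p-4+O(\eta)$ for the follower. Also, if $\zeta^{t+1}[k]=0$ for $k\in\{n,n+1\}$, then $P_k^{t+1}=O(\eta)$ by (5). It follows that
$$P_n^{t+1}\ge P_n^t+0.49\,h_t\quad\text{unless }t+1=t_{n+1}, \tag{6}$$
$$P_n^{t+1}\le\max\big\{O(\eta),\ P_n^t+1.01\,h_t\big\}, \tag{7}$$
$$P_{n+1}^{t+1}\le\max\big\{O(\eta),\ P_{n+1}^t+h_t\big([5P_n^t-4]_++O(\eta)\big)\big\}. \tag{8}$$
The same inequalities hold for all earlier steps of the stage.

*Step 3: the follower stays behind.* Since $P_n$ is within $O(\eta)$ of $[0,1]$, inequality (6) gives
$$\tau_{t+1}-\tau_{t_n}\le\frac{1+O(\eta)}{0.49}+\rho\le2.1.$$
Similarly, the steps of the stage up to $t$ at which $P_n>0.8$ have total clock length at most $(0.2+O(\eta))/0.49+\rho\le0.42$. As $P_{n+1}^{t_n}=O(\eta)$, summing (8) gives $P_{n+1}^{t+1}\le0.42+O(\eta)$. Hence $z^{t+1}[n+1]\le1/2$.

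Finally, suppose that $P_n^{t+1}<0.7$. Then $t+1\ne t_{n+1}$, since $P_n=1-O(\eta)$ at $t_{n+1}$. By (6), $P_n^t<0.7$, so $[n+1]$ was inactive and still has zero mass. This completes the induction.

If $t_{n+1}\le T$, the first assertion and $z^{t_{n+1}}[n-N]=0$ show that the profile is ready for stage $n+1$. During the stage, $P_n$ rose from at most $\frac12+O(\eta)$ to $1-O(\eta)$. By (7), this took clock length at least $1/3$. □

## E Proof of Theorem 3.1

It remains to show that the original entries, which include every possible deviation, never accumulate weight, and that the copies of each node stay together.

**Proposition E.1.** *Every time is regular.*

*Proof.* By Lemma D.2, it suffices to assume that all times up to some $T\ge t_{N+1}$ are regular and to prove that $T+1$ is regular. By Proposition D.3, each $t\in[t_{N+1},T]$ lies in a stage $n(t)$, and only nodes in $I_{n(t)}$ have mass at $t$. The steps $t\le T$ of any one stage have total clock length at most $3$. Each completed stage has length at least $1/3$.

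*Spreads.* Fix a node. Go back to the last time up to $T$ at which it had zero mass, or to time $1$ if there is none. Its spread was then at most $\rho$. A node belongs to at most $N+2$ consecutive windows, so the clock length from that time to $T+1$ is at most $3(N+2)+3\rho\le3(N+3)$.

Two copies of the node receive feedback differing by at most $2\nu$. By (1), the spread grows by at most $2\nu h_t/\alpha$ in step $t$. At time $T+1$ it is therefore at most $\rho+6(N+3)\nu/\alpha\le\eta$.

*Original entries.* Fix an original entry $f$ of player $i$, and write $y_t=h_t(g^t(f)-\lambda^t)$. Iterating (1) gives
$$Wx^{T+1}(f)\le\rho+\frac1\alpha\max_{1\le s\le T+1}\sum_{t=s}^Ty_t. \tag{9}$$

Let $\mathcal I\subseteq[t_{N+1},T]$ be an interval on which $n(t)>2L+N$, and suppose that its clock length $H=\sum_{t\in\mathcal I}h_t$ is at least $K$. We claim that
$$\sum_{t\in\mathcal I}y_t\le0. \tag{10}$$

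For each offset $r$ and each $j\in\{1,\dots,J\}$, let
$$\theta_j(r)=\frac1H\sum_{t\in\mathcal I:\ B_r(n(t))=j}h_t.$$
These weights sum to one over $j$, and they do not depend on the draws $A^1,\dots,A^J$. The interval meets at most $3H+2$ consecutive stages. Among any $K$ consecutive positions beyond $2L$, exactly $L$ have $B_r(n)=j$. Hence
$$\theta_j(r)\le\frac{3L}H\Big(\frac{3H+2}K+1\Big)\le\frac{18}J.$$

For fixed $r$ and $a\in\Sigma_i$, the random variable $\sum_j\theta_j(r)u_i(a,A^j_{-i})$ has mean $u_i(a,\sigma_{-i})\le u_i(\sigma)-\mu$. By independence, its variance is at most $\sum_j\theta_j(r)^2\le18/J$. Bounding the expected largest deviation by the sum of the standard deviations gives
$$\mathbb E'\max_{a\in\Sigma_i}\sum_j\theta_j(r)u_i(a,A_{-i}^j)\le u_i(\sigma)-\mu+|\Sigma_i|\sqrt{18/J}\le u_i(\sigma)-\tfrac34\mu.$$
The plan $f$ chooses one action at each signal, so Lemma C.2(c) yields
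$$\frac1H\sum_{t\in\mathcal I}h_tg^t(f)\le u_i(\sigma)-\tfrac34\mu+\delta+O(\eta).$$

Next apply Lemma A.1 to the original entries together with the copies of nodes in $I_{n(t)}$. By Lemma C.2(c) and $S/W\le\eta$, we get $\lambda^t\ge u_i(\sigma)-\delta-O(\eta)$ on $\mathcal I$. Therefore
$$\frac1H\sum_{t\in\mathcal I}y_t\le-\tfrac34\mu+2\delta+O(\eta)<0,$$
which proves (10).

Now consider any sum in (9). The steps before stage $2L+N+1$ have total clock length at most $2\rho+6L\le7K$, so by (2) they contribute at most $14K$. The remaining steps contribute at most $2K$ if their clock length is below $K$, and at most zero otherwise. Thus $Wx^{T+1}(f)\le17K/\alpha$. A player has at most $S$ original entries, so their total probability is at most $17SK/(\alpha W)\le\alpha\eta$. □

*Proof of Theorem 3.1.* Part 1 was proved in Appendix B. Lemmas D.2 and C.2(b) give $d(\operatorname{out}(x^1),\sigma_0)\le2\delta\le\varepsilon$.

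By Proposition E.1, Proposition D.3 applies for every $T$. Since $\tau_t\to\infty$, every stage ends. From stage $2L+N+1$ onwards, Lemma C.2(c) gives $d(\operatorname{out}(x^t),\sigma)\le2\delta\le\varepsilon/2$. This proves part 2.

Taking $\gamma_t=\bar\gamma/\sqrt t$ shows that every CCE is attainable, and Lemma 2.5 gives the converse. □

## F Two-Player Games

*Proof of Theorem 3.2.* Write $Du=(D_Ru)_R$. A function on $\Sigma_1\times\Sigma_2$ has $Du=0$ exactly when it has the form $\phi_1(a_1)+\phi_2(a_2)$.

Let $\sigma$ be a strict CCE with marginals $\sigma_1,\sigma_2$. Averaging the CCE inequalities gives
$$u_i(\sigma)>u_i(\sigma_1\otimes\sigma_2),\qquad i=1,2. \tag{11}$$
A function with $Du=0$ has the same mean under $\sigma$ and $\sigma_1\otimes\sigma_2$. Thus $Du_1$ and $Du_2$ are non-zero.

If $G$ is not rich, it follows that $Du_1=c\,Du_2$ for some $c\ne0$. Then $u_1-cu_2=\phi_1(a_1)+\phi_2(a_2)$, and (11) forces $c>0$. So $\Phi=u_1-\phi_2=cu_2+\phi_1$ is a weighted potential. Together with Theorem 3.1, this proves the first assertion.

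Now suppose that $G$ has a weighted potential $\Phi$. In any extension, its expectation $\bar\Phi(x)$ is a smooth weighted potential with the same weights. Run projected gradient with $\gamma_t=c/\sqrt t$, and let $q_i^t=(x_i^{t+1}-x_i^t)/\gamma_t$. The projection satisfies
$$\langle g_i^t-q_i^t,\ x_i-x_i^{t+1}\rangle\le0\quad\text{for all }x_i\in\Delta(F_i). \tag{12}$$
Taking $x_i=x_i^t$ gives $\langle g_i^t,q_i^t\rangle\ge\|q_i^t\|^2$. Hence, for some constant $\Lambda$,
$$\bar\Phi(x^{t+1})-\bar\Phi(x^t)\ge\gamma_t\sum_i\frac{\|q_i^t\|^2}{w_i}-\Lambda\gamma_t^2\|q^t\|^2.$$
Since $\bar\Phi$ is bounded and $\gamma_t\to0$, we have $\sum_t\gamma_t\|q^t\|^2<\infty$. As $\sum_t\gamma_t=\infty$, there is a subsequence along which $q^t\to0$ and $x^t$ converges. By (12), its limit is a Nash equilibrium of the extension, whose outcome is a mixture of Nash outcomes of $G$. Every attainable distribution is therefore arbitrarily close to the compact set of such mixtures, and so belongs to it. □

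*Proof of Corollary 3.3.* Let $\mathcal S$ be the set of $m\times n$ games with real payoffs that have a strict CCE. It is semialgebraic, so its boundary has measure zero. Almost every game is rich, and almost every game has finitely many Nash equilibria [Harsanyi, 1973]. Let $G$ have both properties and lie outside the boundary of $\mathcal S$.

A CCE that is a product distribution is a Nash equilibrium. So, if every CCE of $G$ is a product, the set of CCE is finite and convex, and hence a single point.

Otherwise, take a CCE $\sigma\ne\sigma_1\otimes\sigma_2$, and define
$$\chi(a_1,a_2)=\frac{\sigma(a_1,a_2)}{\sigma_1(a_1)\sigma_2(a_2)},$$
with value zero when the denominator vanishes. The Cauchy–Schwarz inequality gives $\chi(\sigma)>1$, whereas $\chi(a_i,\sigma_{-i})\le1$ for every action $a_i$. Adding any positive multiple of $\chi$ to both payoff functions therefore makes $\sigma$ a strict CCE. So $G$ lies in the closure of $\mathcal S$, and hence in $\mathcal S$. Theorem 3.1 now applies. □
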